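\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{Matched Triple-Differences:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matched triple-differences estimators compare a treated subgroup with three untreated subgroups, each reweighted by matching on covariates. \citet{Liu} proves that they are consistent and asymptotically normal for a general class of matching procedures. That proof shows that a conditional variance concentrates and then applies the martingale central limit theorem. We give a short proof that needs neither step. A telescoping identity makes the conditional variance asymptotically independent of the sampling error in the conditional treatment effects, and this suffices for normality. The argument also weakens the hypotheses. The matching weights need only $2+\delta$ moments, and resampling one unit may change them by a total of $o(\sqrt n)$ in expectation. This rate is sharp. We also give a short proof that Liu's variance estimator is consistent.
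\end{abstract}

\section{Introduction}

Triple-differences designs are used when a policy reaches only those units that both live in an exposed area and belong to an eligible subpopulation. If the identifying assumption holds only given covariates, each of the three untreated subgroups must be made comparable to the treated one. \citet{Liu} does this by three pairwise matchings. The main result of that paper, its Theorem 2, gives consistency and asymptotic normality under general conditions on the matching weights.

The difficulty in that theorem comes from the random normalization. After the matching bias is removed, the estimation error has two parts. The heterogeneity part is a sum of i.i.d.\ terms. The residual part is a sum of independent terms once we condition on the covariates and subgroup labels. Each is easy to handle alone. However, the conditional variance $V_E$ of the residual part depends on the same covariates as the heterogeneity part, and this dependence can destroy normality.

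\citet{Liu} removes the dependence by proving that $V_E$ is close to its mean. This takes the Efron--Stein inequality, estimates for the largest weight and for changes in the squared weights, and a moment bound for the reciprocal subgroup shares (Lemmas 6--8 there). The error is then arranged as a martingale with $2n$ increments, and the martingale central limit theorem is applied. Consistency comes from a separate law of large numbers (Lemma 5 there).

In this paper, we observe that $V_E$ need not be close to anything. If $N_1,N_2$ are standard normal and $N_1,N_2,V$ are independent, then
\[
\frac{\sqrt{a}\,N_1+\sqrt{V}\,N_2}{\sqrt{a+V}}\sim\mathcal N(0,1)
\]
for every constant $a\ge0$ and every positive random variable $V$. So it is enough that $V_E$ be asymptotically \emph{independent} of the heterogeneity part. That follows by writing a product as a telescoping sum (Lemma \ref{lem:cov}), and this is the only lemma our proof of the main theorem uses. Its other inputs are the i.i.d.\ limit theorems and the basic facts of weak convergence. We prove the theorem in full, under weaker assumptions, and no result of \citet{Liu} enters the proof.

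\subsection{Related Literature and Contribution}

Three lines of work bear on this paper. The first concerns matching in panel designs. The estimator, its variance estimator, and the conclusions of Theorems \ref{thm:id}--\ref{thm:var} are due to \citet{Liu}. So are the idea of requiring stability under resampling and the idea of defeating normality by switching between two matching rules. \citet{LVB} treat difference-in-differences. For the identifying assumption, see \citet{OM} and \citet{OS}. Our contribution is the shorter proofs, the weaker conditions, and the sharp stability rate.

The second is the limit theory of cross-sectional matching. We use the error decomposition of \citet{AI06}, who also handle the residual part by conditioning. The martingale approach is due to \citet{AI12}, and \citet{CH} combine it with concentration of the conditional variance for nearest-neighbor matching. Combining a conditional and a marginal normal limit without martingales is a known device \citep{CR}. \citet{GHL} do so for matching by conditional characteristic functions, as we do, but they first obtain deterministic limits for the conditional variances. Our proof omits that step. Appendix \ref{app:sharp} shows that our assumptions even allow $V_E$ to have a nondegenerate limit law. \citet{LH} and \citet{MSM} study general classes of weights under different conditions.

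The third concerns functions of independent variables. Lemma \ref{lem:cov} can also be deduced from the covariance identity of \citet[Lemma 2.3]{Chatterjee}, and we claim no novelty for the inequality itself. Its use here resembles the fact that Boolean functions with small influences are nearly uncorrelated with majority \citep{BKS}.

Section \ref{sec:setup} describes the design, Section \ref{sec:main} states the results, and Section \ref{sec:conc} concludes. The appendices contain the examples and all proofs.

\section{Setup, Estimand, and Identification}\label{sec:setup}

We work in the setting of \citet{Liu}. A unit has an exposure indicator $G\in\{0,1\}$, an eligibility indicator $S\in\{0,1\}$, covariates $X\in\mathbb R^q$ with support $\mathcal X$, and outcomes $Y_1,\dots,Y_T$. Units with $D=GS=1$ are treated from period $t^*\ge2$ onward, and the rest are never treated. Write $Y_t(1)$ and $Y_t(0)$ for the potential outcomes along these two paths. We observe $Y_t(1)$ if $D=1$ and $t\ge t^*$, and $Y_t(0)$ otherwise.

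Fix an event time $l\in\{0,\dots,T-t^*\}$, which we drop from the notation. The estimand is
\[
\tau=\E[Y_{t^*+l}(1)-Y_{t^*+l}(0)\mid D=1].
\]
Put $\Delta Y=Y_{t^*+l}-Y_{t^*-1}$, and define $\Delta Y(d)$ in the same way. Let $\mu^{gs}(x)$ and $\sigma^2_{gs}(x)$ be the mean and variance of $\Delta Y$ given $(G,S,X)=(g,s,x)$, and set
\[
\tau(x)=\sum_{g,s}(-1)^{g+s}\mu^{gs}(x).
\]

\begin{assumption}[No Anticipation]\label{a:na}
Treatment after period $t$ has no effect on the outcome in period $t$. In particular, $Y_t(1)=Y_t(0)$ for $t<t^*$.
\end{assumption}

\begin{assumption}[Strong Overlap]\label{a:ov}
The four probabilities $\Pr(G=g,S=s\mid X)$ almost surely exceed a positive constant.
\end{assumption}

\begin{assumption}[Conditional Parallel Gaps]\label{a:pg}
Almost surely, for $2\le t\le T$,
\[
\sum_{g,s}(-1)^{g+s}\,\E[Y_t(0)-Y_{t-1}(0)\mid G=g,S=s,X]=0.
\]
\end{assumption}

\begin{theorem}\label{thm:id}
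If Assumptions \ref{a:na}--\ref{a:pg} hold, then $\tau=\E[\tau(X)\mid D=1]$.
\end{theorem}

This is the regression form of Theorem 1 of \citet{Liu}. We need it only to center the heterogeneity part.

\section{Matched Triple-Differences: Estimation and Inference}\label{sec:main}

\subsection{Estimation}

\begin{assumption}[Random Sampling]\label{a:iid}
The data are $n$ independent copies of $(Y_1,\dots,Y_T,G,S,X)$.
\end{assumption}

Let $Z_i=(G_i,S_i,X_i)$ and $\Z=(Z_1,\dots,Z_n)$. Let $\I_{gs}$ be the set of units in subgroup $(g,s)$, and $n_{gs}$ its size. A matching procedure assigns a pairwise weight $w_{ij}$ to each treated unit $i$ and untreated unit $j$. The matching weights are $w_j=\sum_{i\in\I_{11}}w_{ij}$ for untreated $j$ and $w_i=1$ for treated $i$. The estimator is
\[
\widehat\tau=\frac1{n_{11}}\sum_{i=1}^n(-1)^{G_i+S_i}w_i\,\Delta Y_i .
\]
Empty sums are zero. Formulas that require nonempty subgroups are understood on that event, whose probability tends to one.

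\subsection{Asymptotic Theory}

Let $w_j^{(k)}$ be the weight of unit $j$ after $Z_k$ is replaced by an independent copy.

\begin{assumption}[Regularity of the matching]\label{a:match}
The following hold for each $(g,s)\ne(1,1)$.
\begin{enumerate}
\item[(i)] The weights $w_{ij}$ with $i\in\I_{11}$ and $j\in\I_{gs}$ are nonnegative functions of the $Z_k$ in these two subgroups. Relabeling the units relabels the weights, and $\sum_{j\in\I_{gs}}w_{ij}=1$ for each $i\in\I_{11}$.
\item[(ii)] \textbf{(Locality)} $\E\big[\sum_{j\in\I_{gs}}w_{ij}\|X_j-X_i\|\,\big|\,i\in\I_{11}\big]=o(1)$.
\item[(iii)] \textbf{(Bounded Moments)} $\E[w_j^{2+\delta}\mid j\in\I_{gs}]=O(1)$ for some $\delta\in(0,1]$.
\item[(iv)] \textbf{(Stability)} $\E\sum_{j\in\I_{gs}\setminus\{1\}}|w_j-w_j^{(1)}|=o(\sqrt n)$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) are those of \citet[Assumption 5]{Liu}. In place of (iii), Liu bounds a moment of order greater than four. In place of (iv), Liu requires the fourth moment of the same sum to be $O(1)$. By Jensen's inequality, Liu's conditions imply ours. The next assumption is unchanged.

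\begin{assumption}[Regularity conditions]\label{a:reg}
Within each subgroup, for all $t$ and $d\in\{0,1\}$:
\begin{enumerate}
\item[(i)] $X$ has compact convex support, on which it has a continuous density bounded above and away from zero;
\item[(ii)] the mean of $Y_t(d)$ given $X=x$ is Lipschitz in $x$;
\item[(iii)] the variance of $\Delta Y(d)$ given $X=x$ is Lipschitz in $x$ and lies in $[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$;
\item[(iv)] the fourth moment of $Y_t(d)$ given $X=x$ is bounded in $x$.
\end{enumerate}
\end{assumption}

Write $\sigma_i^2=\sigma^2_{G_iS_i}(X_i)$.

\begin{theorem}\label{thm:main}
If Assumptions \ref{a:na}--\ref{a:reg} hold, then
\[
\widehat\tau\xrightarrow{p}\tau,\qquad
W_n\equiv\frac{\sqrt{n_{11}}\,(\widehat\tau-\tau-B)}{\sqrt{V_{\tau(X)}+V_E}}\xrightarrow{d}\mathcal N(0,1),
\]
where
\begin{gather*}
V_{\tau(X)}=\E[(\tau(X)-\tau)^2\mid D=1],\qquad
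V_E=\frac1{n_{11}}\sum_{i=1}^nw_i^2\sigma_i^2,\\
B=\frac1{n_{11}}\sum_{(g,s)\ne(1,1)}(-1)^{g+s}\Big(\sum_{j\in\I_{gs}}w_j\mu^{gs}(X_j)-\sum_{i\in\I_{11}}\mu^{gs}(X_i)\Big).
\end{gather*}
\end{theorem}

The centering and normalization are those of \citet[Theorem 2]{Liu}, so Theorem \ref{thm:main} contains that result. The proof in Appendix \ref{app:thm} uses locality only for consistency and stability only for asymptotic independence. Appendix \ref{app:sharp} shows that the theorem becomes false if $o(\sqrt n)$ is replaced by $O(\sqrt n)$.

\begin{remark}
Since $V_E\ge\underline\sigma^2$, the bias $B$ may be replaced by any $\widehat B$ with $\sqrt{n_{11}}(\widehat B-B)\xrightarrow{p}0$. \citet[Theorem 3]{Liu} supplies such an estimator under additional conditions.
\end{remark}

\subsection{Variance Estimation}

Fix $K\ge1$. For untreated $j$, let $\mathcal K(j)$ consist of the $K$ other units of its subgroup that are nearest in covariates, and put $c_j=w_j^2-\sum_{i\in\I_{11}}w_{ij}^2\in[0,w_j^2]$. For treated $i$ and untreated $j$, define
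\[
U_i=\Delta Y_i+\sum_{j\notin\I_{11}}(-1)^{G_j+S_j}w_{ij}\Delta Y_j,\qquad
\widehat\varepsilon_j=\sqrt{\frac K{K+1}}\Big(\Delta Y_j-\frac1K\sum_{k\in\mathcal K(j)}\Delta Y_k\Big).
\]
Liu's variance estimator $\widehat V_{\tau(X)}+\widehat V_E$ is
\[
\widehat V=\frac1{n_{11}}\sum_{i\in\I_{11}}(U_i-\widehat\tau)^2+\frac1{n_{11}}\sum_{j\notin\I_{11}}c_j\widehat\varepsilon_j^{\,2}.
\]

\begin{theorem}\label{thm:var}
If Assumptions \ref{a:na}--\ref{a:reg} hold, then $\widehat V/(V_{\tau(X)}+V_E)\xrightarrow{p}1$.
\end{theorem}

This contains Theorem 4 of \citet{Liu}. We treat $\widehat V$ as a single quadratic form, which avoids estimating its cross terms one at a time.

\section{Conclusion}\label{sec:conc}

Normality of the matched triple-differences estimator follows from asymptotic independence between its conditional variance and its heterogeneity part. Stability gives this independence through one telescoping sum. Proving it directly removes the concentration and martingale arguments and yields the sharp stability rate.

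\appendix
\section*{Appendix}

\section{Sharpness of Condition (iv) in Assumption \ref{a:match}}\label{app:sharp}

The two examples below are not used in any proof. They adapt the switching rule of \citet[Appendix C]{Liu}, which is studied there by simulation, so that the limits can be computed.

Let $X$, $(G,S)$, and $\varepsilon$ be independent, with $X$ uniform on $[0,1]$, $(G,S)$ uniform on $\{0,1\}^2$, and $\varepsilon$ standard normal. Take $T=t^*=2$, $Y_1(d)=0$, and $Y_2(d)=d(X-\frac12)+\varepsilon$. Assumptions \ref{a:na}--\ref{a:iid} and \ref{a:reg} hold, with $\tau=B=0$, $\sigma_i=1$, and $V_{\tau(X)}=1/12$.

Cut $[0,1]$ into $J=\lfloor\sqrt n\rfloor$ equal bins. Under rule $r\in\{1,2\}$, a treated unit divides its weight equally among the units of $\I_{gs}$ in the leftmost fraction $1/r$ of its bin. If there are none, it uses all of $\I_{gs}$. We choose $r$ as a symmetric function of the treated covariates, so condition (i) holds.

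Call a sample regular if all $8J$ counts by subgroup and half-bin are within a factor $1\pm n^{-1/8}$ of $n/(8J)$. By Chernoff's bound, this fails with probability at most $16J\exp(-n^{1/4}/24)$. The weights in a subgroup sum to at most $n$, so irregular samples contribute $o(1)$ to each expectation in Assumption \ref{a:match}.

In a regular sample, matched units are within $1/J$ of each other. A fraction $1/r+o(1)$ of each untreated subgroup has weight $r+o(1)$, uniformly, and the rest have weight zero. Hence (ii) and (iii) hold, and $V_E=1+3r+o_p(1)$.

Suppose the original and resampled samples are both regular and use the same rule. Then weights change in at most two bins. Each nonzero weight there is a ratio of two counts of order $n/J$, and each count moves by at most one. Thus $O(n/J)$ weights move by $O(J/n)$ each. It follows that
\begin{equation}\label{eq:switch}
\E\sum_{j\in\I_{gs}\setminus\{1\}}|w_j-w_j^{(1)}|\le O(1)+2n\Pr(\text{resampling unit 1 changes }r).
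\end{equation}

\paragraph{Normality can fail at rate $O(\sqrt n)$.}
Let $H=\sum_{i\in\I_{11}}(X_i-\frac12)$, and take $r=1$ exactly when $H\ge0$. The rule can change only if $|H|\le1$, which has probability $O(n^{-1/2})$ by the Berry--Esseen theorem. So \eqref{eq:switch} is $O(\sqrt n)$. The residual part is exactly normal given $\Z$, and therefore
\[
W_n\xrightarrow{d}\frac{U+\sqrt{V}N}{\sqrt{1/12+V}},\qquad V=4+3\cdot\mathbf 1(U<0),
\]
where $U\sim\mathcal N(0,1/12)$ and $N\sim\mathcal N(0,1)$ are independent. This limit has mean $\E[\max(U,0)]\,(\sqrt{12/49}-\sqrt{12/85})>0$, so it is not standard normal.

\paragraph{Normality can hold without concentration.}
Take $r=1$ exactly when the smallest and largest treated covariates sum to less than one. The rule can change only if unit 1 is one of these extremes in one of the two samples, which has probability at most $4/n$. So \eqref{eq:switch} is $O(1)$ and Theorem \ref{thm:main} applies. By symmetry, however, $V_E$ converges in distribution to the uniform law on $\{4,7\}$.

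\section{Auxiliary Lemmas}

For complex random variables, we write $\Cov(U,V)=\E[UV]-\E U\,\E V$.

\begin{lemma}\label{lem:cov}
Let $Z_1,\dots,Z_n$ be i.i.d., and let $A=n^{-1/2}\sum_kh(Z_k)$ with $h$ real and bounded. Let $F$ be a bounded complex function of $Z_1,\dots,Z_n$, and let $F^{(k)}$ be its value after $Z_k$ is replaced by an independent copy. Then, for real $u$,
\[
|\Cov(e^{\ii uA},F)|\le\frac{2|u|\,\|h\|_\infty}{\sqrt n}\sum_{k=1}^n\E|F-F^{(k)}|.
\]
\end{lemma}

The second lemma is a standard bound for quadratic forms. It is needed only for Theorem \ref{thm:var}.

\begin{lemma}\label{lem:quad}
Let $\varepsilon$ have independent centered coordinates, with variances at least $\underline\sigma^2>0$ and fourth moments at most $M$. For a fixed vector $b$ and matrix $\Gamma$, put $\Lambda=\|b+\Gamma\varepsilon\|^2$ and
\[
\rho=\Big(\max_i\sum_j|\Gamma_{ij}|\Big)\Big(\max_j\sum_i|\Gamma_{ij}|\Big).
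\]
Then $\Var\Lambda\le C\rho\,\E\Lambda$, where $C$ depends only on $\underline\sigma$ and $M$.
\end{lemma}

\section{Proof of Theorems}\label{app:thm}

\begin{proof}[Proof of Theorem \ref{thm:id}]
By overlap, all four conditional means are defined for almost every $X$. Summing Assumption \ref{a:pg} over $t=t^*,\dots,t^*+l$ gives
\[
\sum_{g,s}(-1)^{g+s}\E[\Delta Y(0)\mid G=g,S=s,X]=0.
\]
Since $\Delta Y=\Delta Y(0)+D\,(Y_{t^*+l}(1)-Y_{t^*+l}(0))$, we get $\tau(X)=\E[Y_{t^*+l}(1)-Y_{t^*+l}(0)\mid D=1,X]$. Now average over $X$ given $D=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p=\Pr(D=1)>0$, so that $n_{11}/n\xrightarrow{p}p$. Put
\[
h_i=D_i(\tau(X_i)-\tau),\qquad \varepsilon_i=\Delta Y_i-\mu^{G_iS_i}(X_i).
\]
By overlap, every subgroup has support $\mathcal X$. Each $\mu^{gs}$ is Lipschitz on this compact set. The $h_i$ are therefore i.i.d.\ and bounded, and by Theorem \ref{thm:id} they have mean zero and variance $pV_{\tau(X)}$. Given $\Z$, the weights are fixed and the $\varepsilon_i$ are independent and centered, with variances $\sigma_i^2$ and uniformly bounded fourth moments.

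Let $d_i=\sum_{j\notin\I_{11}}w_{ij}\|X_j-X_i\|$ for treated $i$, and $d_i=0$ otherwise. The units are exchangeable, so Assumption \ref{a:match} gives, uniformly in $i$ and $k$,
\begin{equation}\label{eq:cond}
\E d_i\to0,\qquad \E w_i^{2+\delta}\le C,\qquad
\kappa_n\equiv\E\sum_{j\ne k}|w_j-w_j^{(k)}|=o(\sqrt n).
\end{equation}

\textbf{Step 1: Decomposition and consistency.} Define
\[
A_n=\frac1{\sqrt n}\sum_ih_i,\qquad
R_n=\frac1{\sqrt n}\sum_i(-1)^{G_i+S_i}w_i\varepsilon_i,\qquad
Q_n=\frac1n\sum_iw_i^2\sigma_i^2.
\]
Substituting $\Delta Y_i=\mu^{G_iS_i}(X_i)+\varepsilon_i$ into $\widehat\tau$ gives
\begin{equation}\label{eq:dec}
\widehat\tau-\tau-B=\frac{\sqrt n}{n_{11}}(A_n+R_n),\qquad
W_n=\frac{A_n+R_n}{\sqrt{(n_{11}/n)V_{\tau(X)}+Q_n}}.
\end{equation}
Here $\E A_n^2=O(1)$ and $\E R_n^2=\E Q_n=O(1)$. Because the pairwise weights sum to one, each bracket in $B$ equals $\sum_{i\in\I_{11}}\sum_{j\in\I_{gs}}w_{ij}(\mu^{gs}(X_j)-\mu^{gs}(X_i))$. Hence $|B|\le C\sum_id_i/n_{11}=o_p(1)$, and $\widehat\tau\xrightarrow{p}\tau$.

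\textbf{Step 2: Integrating out the residuals.} Fix real $u$ and $v$, on which constants may now depend. Given $\Z$, compare the $i$th summand of $R_n$ with a centered normal variable of the same variance. Since $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^{2+\delta}$, their characteristic functions at $u$ differ by at most $C(w_i/\sqrt n)^{2+\delta}$. For numbers in the unit disk, $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$. Thus
\[
\big|\E[e^{\ii uR_n}\mid\Z]-e^{-u^2Q_n/2}\big|\le Cn^{-1-\delta/2}\sum_iw_i^{2+\delta}.
\]
The right side has mean $O(n^{-\delta/2})$. With $\psi(x)=e^{(\ii v-u^2/2)x}$, we obtain
\begin{equation}\label{eq:res}
\E e^{\ii u(A_n+R_n)+\ii vQ_n}=\E[e^{\ii uA_n}\psi(Q_n)]+o(1).
\end{equation}

\textbf{Step 3: Asymptotic independence.} For $L>0$, let $Q_{n,L}=n^{-1}\sum_j\min(w_j,L)^2\sigma_j^2$. Since $w^2-\min(w,L)^2\le w^{2+\delta}/L^\delta$, we have $\E|Q_n-Q_{n,L}|\le CL^{-\delta}$.

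Resampling $Z_k$ changes the $k$th term of $nQ_{n,L}$ by at most $\overline\sigma^2L^2$, and the $j$th term, $j\ne k$, by at most $2\overline\sigma^2L|w_j-w_j^{(k)}|$. The function $\psi$ is bounded and Lipschitz on $[0,\infty)$. Lemma \ref{lem:cov} with $F=\psi(Q_{n,L})$ therefore gives
\[
|\Cov(e^{\ii uA_n},\psi(Q_n))|\le CL^{-\delta}+C\,\frac{L^2+L\kappa_n}{\sqrt n},
\]
with $C$ independent of $n$ and $L$. Letting $n\to\infty$ and then $L\to\infty$ shows that this covariance tends to zero.

\textbf{Step 4: The limit.} Since $\E Q_n=O(1)$, every subsequence has a further subsequence along which $Q_n$ converges in distribution to some $Q$. Also $Q\ge p\underline\sigma^2>0$, because $Q_n\ge\underline\sigma^2n_{11}/n$. Let $N$ be standard normal and independent of $Q$. Along this subsequence, \eqref{eq:res}, Step 3, and the i.i.d.\ central limit theorem for $A_n$ give
\[
\E e^{\ii u(A_n+R_n)+\ii vQ_n}\to e^{-u^2pV_{\tau(X)}/2}\,\E\psi(Q)
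=\E e^{\ii uN\sqrt{pV_{\tau(X)}+Q}+\ii vQ}.
\]
By L\'evy's continuity theorem, $(A_n+R_n,Q_n)\xrightarrow{d}(N\sqrt{pV_{\tau(X)}+Q},\,Q)$. By \eqref{eq:dec}, Slutsky's theorem, and continuous mapping, $W_n\xrightarrow{d}N$. This limit law is the same for every subsequence, so the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Keep the notation of the last proof, and work on the event that every subgroup has more than $K$ units. The $U_i$ average to $\widehat\tau$, so
\[
\widehat V=\frac{\Lambda}{n_{11}}-(\widehat\tau-\tau)^2,\qquad
\Lambda=\sum_{i\in\I_{11}}(U_i-\tau)^2+\sum_{j\notin\I_{11}}c_j\widehat\varepsilon_j^{\,2}.
\]
Since $\widehat\tau$ is consistent and $V_E\ge\underline\sigma^2$, it suffices to prove that $\Lambda=n_{11}(V_{\tau(X)}+V_E)+o_p(n)$.

\textbf{Conditional mean.} Let $r_n$ be the largest value of $\|X_j-X_k\|$ over untreated $j$ and $k\in\mathcal K(j)$. For $\eta>0$, cover $\mathcal X$ by finitely many balls of radius $\eta$ centered in $\mathcal X$. With probability tending to one, each ball contains $K+1$ units of every subgroup, and then $r_n\le2\eta$. Thus $r_n=o_p(1)$.

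The quantities $h_i$, $d_i$, and $r_n$ are bounded. Conditional independence and the Lipschitz conditions give, with uniform constants,
\[
\E[(U_i-\tau)^2\mid\Z]=h_i^2+O(d_i)+\sigma_i^2+\sum_{j\notin\I_{11}}w_{ij}^2\sigma_j^2,\qquad
\E[\widehat\varepsilon_j^{\,2}\mid\Z]=\sigma_j^2+O(r_n).
\]
Summing, and using \eqref{eq:cond} and the law of large numbers,
\[
\E[\Lambda\mid\Z]=\sum_ih_i^2+n_{11}V_E+O\Big(\sum_id_i+r_n\sum_jw_j^2\Big)
=n_{11}(V_{\tau(X)}+V_E)+o_p(n).
\]
In particular, $\E[\Lambda\mid\Z]=O_p(n)$.

\textbf{Conditional variance.} We first recall the cone argument of \citet{Stone}, which Liu also uses here. Cover $\mathbb R^q$ by $\gamma_q$ cones with apex $X_k$ and angular diameter below $60^\circ$, where $\gamma_q$ depends only on $q$. Pairwise distances are almost surely distinct. If $X_j$ and $X_m$ share a cone and $\|X_m-X_k\|<\|X_j-X_k\|$, the law of cosines gives $\|X_j-X_m\|<\|X_j-X_k\|$. So in each cone, only the $K$ units $j$ of the subgroup nearest to $X_k$ can have $k\in\mathcal K(j)$. Hence $k$ belongs to at most $K\gamma_q$ of the sets $\mathcal K(j)$.

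Stack the variables $U_i-\tau$ and $\sqrt{c_j}\,\widehat\varepsilon_j$ into a vector $b+\Gamma\varepsilon$, where $b$ and $\Gamma$ depend only on $\Z$. Let $w_*=\max_iw_i\ge1$. The absolute row sums of $\Gamma$ are at most $4w_*$. By the cone argument, its absolute column sums are at most $(2+\gamma_q)w_*$. Moreover $w_*^2=o_p(n)$, since $\E w_*^{2+\delta}\le Cn$. Lemma \ref{lem:quad} gives
\[
\Var(\Lambda\mid\Z)\le Cw_*^2\,\E[\Lambda\mid\Z]=o_p(n^2).
\]
The conditional Chebyshev inequality and bounded convergence yield $\Lambda-\E[\Lambda\mid\Z]=o_p(n)$.
\end{proof}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Put $y_k=e^{\ii uh(Z_k)/\sqrt n}$ and $\varphi=\E y_k$. Then
\[
e^{\ii uA}-\E e^{\ii uA}=y_1\cdots y_n-\varphi^n=\sum_{k=1}^ny_1\cdots y_{k-1}(y_k-\varphi)\varphi^{n-k}.
\]
Multiply by $F$ and take expectations. In the $k$th term we may replace $F$ by $F-F^{(k)}$, because $y_k-\varphi$ is centered and independent of $y_1\cdots y_{k-1}F^{(k)}$. The claim follows from $|y_j|=1$, $|\varphi|\le1$, and $|y_k-\varphi|\le2|u|\,\|h\|_\infty/\sqrt n$.
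\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
By the Cauchy--Schwarz inequality,
\[
\|\Gamma x\|^2\le\sum_i\Big(\sum_j|\Gamma_{ij}|\Big)\Big(\sum_j|\Gamma_{ij}|x_j^2\Big)\le\rho\|x\|^2,
\]
so $\Gamma$ and its transpose $\Gamma'$ have operator norm at most $\sqrt\rho$. With $H=\Gamma'\Gamma$,
\[
\Lambda-\E\Lambda=2\sum_j(\Gamma'b)_j\varepsilon_j+\sum_jH_{jj}(\varepsilon_j^2-\E\varepsilon_j^2)+2\sum_{j<k}H_{jk}\varepsilon_j\varepsilon_k.
\]
Within each of the three sums, the terms are uncorrelated. Writing $\|\cdot\|_F$ for the Frobenius norm, we get
\[
\Var\Lambda\le C\big(\|\Gamma'b\|^2+\|H\|_F^2\big)\le C\rho\big(\|b\|^2+\|\Gamma\|_F^2\big).
\]
Finally, $\E\Lambda\ge\|b\|^2+\underline\sigma^2\|\Gamma\|_F^2$.
\end{proof}

\end{document}
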